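# Attainable Model Averaging: A Sharp 1/e Barrier for Personalized Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent estimating a mean can lower its error by averaging its local model with a helper's model. Grimberg et al. (2021) showed, assuming only finite variances, that the best weight removes a fraction $\alpha^\star$ of the local error, which can be arbitrarily close to one. They asked how much of this gain is available when the bias and the variances are unknown. We determine the limit exactly. Any estimator whose error is always within some finite factor of the local error must, on some distribution, retain a fraction $\gamma_n>1/\mathrm e$ of that error, however good the helper is. The constant $\gamma_n$ is explicit for every local sample size $n$, tends to $1/\mathrm e$, and is attained by clipping the helper's model to the range of the local data. We also quantify the approach to this limit. For large $n$, the best possible guarantee is $C$ times the oracle error plus a fraction $\gamma_n+\exp(-C\log C+O(C))$ of the local error.

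## 1 Introduction

In *collaborative learning*, an agent with little data can borrow a model trained by others. The borrowed model may be much more precise than the local one, but it may also describe a different population. The agent has to judge this from the same small sample that made it seek help.

**Weighted Model Averaging.** Grimberg et al. (2021) study this decision for a scalar mean. If the local model has expected squared error (ESE) $e_0$ and the helper's model has ESE $e_1$, the best fixed weight for the helper and the resulting ESE are

$$\alpha^\star=\frac{e_0}{e_0+e_1},\qquad e^\star=(1-\alpha^\star)\,e_0 . \tag{1}$$

These formulae need only finite variances. The weight, however, is that of an oracle, since $e_0$ and $e_1$ are unknown. Their paper ends by asking what can be achieved without this knowledge.

**The Question.** Always adopting the helper's model works well when the helper is good, but can be arbitrarily harmful otherwise. We therefore ask: *If the harm must be bounded, how much of the oracle's gain can be guaranteed? How does the answer depend on the bound?*

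**Contributions.** We study guarantees of the form $\mathrm{ESE}\le C e^\star+\beta e_0$, valid for all distributions with finite variance. With $n$ local samples, we prove that such a guarantee exists for some finite $C$ if and only if

$$\beta\ \ge\ \gamma_n\triangleq\max_{0\le p\le1} n\left[p(1-p)^{n-1}+(1-p)p^{n-1}\right].$$

Thus no estimator with bounded harm can promise to remove more than $1-1/\mathrm e\approx63.2\%$ of the local error, even when the oracle removes all of it.

We then determine the smallest $\beta$ for a given $C$. Its excess over $\gamma_n$ is $\exp(-k\log k+O(k))$, where $k=nC/(n+C)$, until $C$ reaches the order of $n^2$, where the excess vanishes. Clipping the helper's model to a Student-type interval attains this rate.

Section 3 sets up the problem, Section 4 proves the results, and Section 5 interprets them.

## 2 Related Work

**Theoretical Analysis of Weighted Model Averaging.** Donahue and Kleinberg (2021) and Grimberg et al. (2021) compute oracle weights. Oberst et al. (2022) compare empirical weights and bound the worst-case error of the plug-in weight. Chen et al. (2021) use soft thresholding to match an oracle up to logarithmic factors.

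**Adapting to an Unknown Bias.** Doing well at a point subject to bounded maximal risk is a classical problem (Hodges and Lehmann, 1952; Bickel, 1983; Brown and Low, 1996). The closest recent results treat the noise level as known. Armstrong et al. (2023) find optimally adaptive estimators for Gaussian models with known covariance. Chakraborty and Maity (2026) show that, for sub-Gaussian models with a known variance proxy, adapting to one helper costs at most a polylogarithmic factor. We give the sharp answer with unknown variance and no tail assumption.

**Origins of the Techniques.** Clipping to an interval around the sample mean is the limited translation idea of Efron and Morris (1971), and is a form of soft thresholding. The range of independent estimates is the confidence interval of Kuchibhotla et al. (2021). That a finite normalized risk fixes an estimator at the boundary of the sample space is familiar from Poisson estimation (see Johnstone and MacGibbon, 1992). Devroye et al. (2016) use rare-event distributions to show that unknown variance limits deviation bounds.

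Our Lemma 4 compares kernels in Hoeffding's covariance identity, a method used for order statistics by Papadatos (1995). Theorem 3 uses a truncated change of measure in the spirit of Brown and Low (1996). To our knowledge, the exact constant, the two inequalities that attain it, and the trade-off with $C$ are new.

## 3 Model and Assumptions

### 3.1 Setup

An agent observes $n\ge2$ independent copies $x_1,\dots,x_n$ of a variable $X$ with mean $\mu$ and variance $\sigma^2$. A helper independently observes $n_Y$ copies of a variable $Y$. The empirical means are $\bar X$ and $\bar Y$.

An *estimator* $\delta$ is any measurable, possibly randomized, function of both samples. Its ESE is $R(\delta)\triangleq\mathbb E(\delta-\mu)^2$. In this notation $e_0=R(\bar X)=\sigma^2/n$, $e_1=R(\bar Y)$, and $e^\star=e_0e_1/(e_0+e_1)$. We write $\|\cdot\|$ for the $L^2$ norm. All constants in $O(\cdot)$ are absolute.

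**Definition 1 (Clipped averages).** For a closed interval $I$, let $\operatorname{clip}_I(z)$ be the point of $I$ nearest to $z$. Put

$$V^2\triangleq\sum_i(x_i-\bar X)^2=\frac1n\sum_{i<l}(x_i-x_l)^2 .$$

We consider $\operatorname{clip}_I(\bar Y)$ for the intervals

$$I_{\rm range}\triangleq[\min_i x_i,\ \max_i x_i],\qquad I_K\triangleq[\bar X-KV/n,\ \bar X+KV/n].$$

Both intervals contain $\bar X$. Both estimators are therefore weighted averages of $\bar X$ and $\bar Y$ with a data-dependent weight in $[0,1]$.

### 3.2 Problem Definition

**Definition 2 (Safety).** An estimator is *$H$-safe* if $R(\delta)\le He_0$ for all $X$ and $Y$. It is *safe* if it is $H$-safe for some finite $H$, which may depend on the sample sizes.

**Definition 3 (Oracle guarantee).** An estimator has a *$(C,\beta)$-guarantee* if $R(\delta)\le Ce^\star+\beta e_0$ for all $X$ and $Y$. We denote by $\beta_n(C)$ the infimum of the $\beta$ for which such an estimator exists.

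Since $e^\star\le e_0$, a $(C,\beta)$-guarantee implies $(C+\beta)$-safety. All our bounds hold for every $n_Y$, which we omit from the notation.

### 3.3 Assumptions on $X$ and $Y$

"All $X$ and $Y$" means all pairs with finite variances and $\sigma^2>0$. This is the class considered by Grimberg et al. (2021). In particular, the two variances need not be related, and $Y$ may be constant.

## 4 Theoretical Results

Theorem 1 identifies the barrier. Theorems 2 and 3 give matching upper and lower bounds on how quickly it can be approached.

### 4.1 Prelude: Estimator Properties

The following four lemmas are proved in Appendix A. Let $\varphi(p)\triangleq np(1-p)^{n-1}$ and $h(p)\triangleq\varphi(p)+\varphi(1-p)$, so that $\gamma_n=\max h$.

**Lemma 1.** *We have*
$$1/\mathrm e<(1-1/n)^{n-1}\le\gamma_n\le(1-1/n)^{n-1}+n2^{-n}.$$
*For all sufficiently large $n$, $h$ has a maximizer in $[1/n,2/n]$.*

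**Lemma 2.** *Let $I$ be a random closed interval with $\mathbb E\operatorname{dist}(\mu,I)^2\le\beta e_0$ and $\mathbb E\max_{t\in I}(t-\mu)^2\le He_0$. For every random variable $Z$,*
$$R(\operatorname{clip}_I Z)\le\min\{He_0,\ \beta e_0+R(Z)\}.$$
*Moreover, $R(\operatorname{clip}_I\bar Y)\le(H+1)e^\star+\beta e_0$.*

**Lemma 3.** *Fix the law of $Y$ and a number $u$. On the local sample $(u,\dots,u)$, every safe estimator returns $u$ almost surely.*

The last lemma bounds the part of the distribution that lies beyond the observed range. It underlies both upper bounds.

**Lemma 4.** *Let $x_1,\dots,x_n,X'$ be i.i.d. with finite variance $\sigma^2\ge0$, and let $\mathbb E'$ integrate over $X'$ only. Define*
$$D_+\triangleq n\,\mathbb E'(X'-\max_i x_i)_+,\qquad D_-\triangleq n\,\mathbb E'(\min_i x_i-X')_+ .$$
*Then $\mathbb E[D_+^2+D_-^2]\le\gamma_n\,n\sigma^2$.*

### 4.2 The Attainable Error Reduction

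**Theorem 1.** *Let $n\ge2$.*

*(a) For every $\mu$ and $\sigma^2>0$, there is a two-point variable $X$ with this mean and variance such that $R(\delta)\ge\gamma_ne_0$ for every safe $\delta$ and every $Y$.*

*(b) For all $X$ and $Y$, the estimator $\delta=\operatorname{clip}_{I_{\rm range}}(\bar Y)$ satisfies*
$$R(\delta)\le\min\{n^2e_0,\ \gamma_ne_0+e_1\}.$$

*Proof.* (a) Let $p\in(0,1)$ maximize $h$. Let $X$ equal $v$ with probability $p$ and $u$ otherwise, where $u<v$ are chosen to give the required mean and variance. Then $e_0=p(1-p)(v-u)^2/n$. By Lemma 3, the two constant samples contribute exactly

$$\left[(1-p)^np^2+p^n(1-p)^2\right](v-u)^2=h(p)\,e_0 \tag{2}$$

to the ESE.

(b) By Jensen's inequality, $n(\mu-\max_i x_i)_+\le D_+$ and $n(\min_i x_i-\mu)_+\le D_-$. Lemma 4 therefore gives $\mathbb E\operatorname{dist}(\mu,I_{\rm range})^2\le\gamma_ne_0$. Also, $\mathbb E\max_i(x_i-\mu)^2\le n\sigma^2=n^2e_0$. Now apply Lemma 2. ∎

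**Corollary 1.1.** *A $(C,\beta)$-guarantee with finite $C$ exists if and only if $\beta\ge\gamma_n$. Furthermore, $\beta_n(C)=\gamma_n$ for $C\ge n^2+1$.*

*Proof.* For necessity, apply part (a) with $Y\equiv\mu$, so that $e^\star=0$. For sufficiency, insert the two interval bounds from the proof of (b) into the last claim of Lemma 2. ∎

**Corollary 1.2.** *Let $r\ge2$ divide $n$, and split the local sample into $r$ equal blocks. Clipping $\bar Y$ to the range of the block means has an $(r^2+1,\gamma_r)$-guarantee.*

*Proof.* The block means form an i.i.d. sample of size $r$ with the same $\mu$ and the same $e_0$. ∎

### 4.3 The Cost of Approaching the Barrier

Blocks make $C$ independent of $n$, but their excess over $1/\mathrm e$ decays only like $C^{-1/2}$. The interval $I_K$ does much better as $C$ grows.

**Theorem 2.** *There are absolute constants $k_0$ and $c$ with the following property. If $k\triangleq nC/(n+C)\ge k_0$ and $K=\sqrt{C-1}-1$, then $\operatorname{clip}_{I_K}(\bar Y)$ has a $(C,\beta)$-guarantee with*
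$$\beta=\gamma_n+k^{-k}\mathrm e^{ck}.$$

The proof splits $X$ into tails and a central part. Lemma 4 handles the tails. The central part adds noise, but it also widens the interval, and the second effect outweighs the first.

*Proof.* Since $\mathbb EV^2\le n\sigma^2$, we have $\mathbb E\max_{t\in I_K}(t-\mu)^2\le(1+K)^2e_0=(C-1)e_0$. Rescale so that $n\sigma^2=1$, and put

$$T=\sum_i(x_i-\mu),\qquad \Phi=(|T|-KV)_+=n\operatorname{dist}(\mu,I_K).$$

By Lemma 2, it suffices to prove $\mathbb E\Phi^2\le\gamma_n+k^{-k}\mathrm e^{ck}$.

Set $A=2000$, $C_1=(K-3A)^2$, and $j=\lfloor nC_1/(n+C_1)\rfloor$. We have $k\le\min\{n,C\}$ and $C_1=C-O(\sqrt C)$. Hence, for $k_0$ large enough,

$$n\ge4A,\qquad 2A\le j<n,\qquad j=k-O(\sqrt k),\qquad K\ge3A+\sqrt{\frac{nj}{n-j}}. \tag{3}$$

Write $x_i=Q(U_i)$, where $Q$ is the quantile function of $X$ and the $U_i$ are independent and uniform on $(0,1)$. Call $i$ *extreme* if $U_i\notin[A/n,1-A/n]$, and let $N$ count the extreme indices. With $a=Q(A/n)$ and $b=Q(1-A/n)$, decompose

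$$X=f+g,\qquad g=\operatorname{clip}_{[a,b]}(X),\qquad f=(X-b)_+-(a-X)_+ .$$

Let $f_i,g_i$ be the corresponding sample values. Define their centered sums $T_f,T_g$ and spreads $V_f,V_g$ as for $X$, so that $T=T_f+T_g$. The variables $f$, $f_+$, $f_-$ and $g$ are 1-Lipschitz functions of $X$. Their variances are thus at most $1/n$, and $V_f,V_g\le V$.

**Step 1: the tails.** Suppose that $N\le j$. At most $j$ of the $f_i$ are nonzero, so

$$\Big(\sum_i f_i\Big)^2\le j\sum_i f_i^2=jV_f^2+\frac jn\Big(\sum_i f_i\Big)^2 .$$

This gives $|\sum_i f_i|\le\sqrt{nj/(n-j)}\,V$.

Let $J=[\min_i f_i,\max_i f_i]$, and let $D_\pm$ be the quantities of Lemma 4 for the variable $f$. For an independent copy $f'$,

$$n\,\mathbb Ef=n\,\mathbb E'\operatorname{clip}_J(f')+D_+-D_- .$$

Since $j<n$, the interval $J$ contains $0$. Each of the events $f'>0$ and $f'<0$ has probability at most $A/n$. The first term on the right therefore has absolute value at most $A\cdot\operatorname{length}(J)\le\sqrt2AV$.

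Because $0\in J$, we also have $D_\pm\le n\,\mathbb Ef_\pm$. By Cauchy–Schwarz,

$$(\mathbb Ef_\pm)^2\le\frac An\,\mathbb Ef_\pm^2\le\frac An\Big(\frac1n+(\mathbb Ef_\pm)^2\Big),$$

so $n\,\mathbb Ef_\pm\le\sqrt{2A}$.

On the whole sample space, define $D=\min\{\max(D_+,D_-),\sqrt{2A}\}$. Lemma 4 gives $\|D\|\le\sqrt{\gamma_n}$. On $\{N\le j\}$, we have shown that

$$|T_f|\le D+\Big(\sqrt{\tfrac{nj}{n-j}}+\sqrt2A\Big)V.$$

By (3) and $3A\ge\sqrt2A+1+A$, it follows that

$$\Phi\,\mathbf 1_{\{N\le j\}}\le(D-V)_++(|T_g|-AV)_+ . \tag{4}$$

**Step 2: the central part.** Let $m^2=n\operatorname{Var}g\le1$. If $m=0$, then (4) already gives $\|\Phi\mathbf 1_{\{N\le j\}}\|\le\sqrt{\gamma_n}$, and we go to Step 4. Assume $m>0$.

The variable $g$ takes each of its extreme values $a$ and $b$ with probability at least $A/n$. Therefore $|g-\mathbb Eg|\le m/\sqrt A$, and

$$\mathbb ET_g^4\le3m^4+m^4/A\le4m^4 .$$

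Let $W=\sum_{l\le n/2}(g_{2l-1}-g_{2l})^2/2$. Then $W\le V_g^2\le V^2$ and $\mathbb EW\ge m^2/3$. The summands are independent and lie in $[0,B]$ with $B=2m^2/A$. The Chernoff bound $\mathbb P(W\le\mathbb EW/2)\le\exp(-\mathbb EW/(8B))$ shows that the event $G=\{V\ge m/3\}$ satisfies

$$\mathbb P(G^c)\le\mathrm e^{-A/48}.$$

**Step 3: the width pays for the noise.** Put $\theta=m/(3\sqrt{2A})\in(0,1)$, so that $\theta D\le m/3$. Considering $G$ and $G^c$ separately, and using $(t-s)_+\le t^2/(4s)$ for $s>0$, we get

$$(D-V)_+\le(1-\theta)D+\frac m3\mathbf 1_{G^c},\qquad (|T_g|-AV)_+\le|T_g|\mathbf 1_{G^c}+\frac{3T_g^2}{4Am}.$$

Take norms in (4). Hölder's inequality and Step 2 give

$$
\begin{aligned}
\|\Phi\mathbf 1_{\{N\le j\}}\|
&\le(1-\theta)\sqrt{\gamma_n}+\frac m3\mathrm e^{-A/96}+\sqrt2\,m\,\mathrm e^{-A/192}+\frac{3m}{2A}\\
&\le\sqrt{\gamma_n}-m\left(\frac{\sqrt{\gamma_n}}{3\sqrt{2A}}-2\mathrm e^{-A/192}-\frac3{2A}\right).
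\end{aligned}
$$

As $\gamma_n>1/\mathrm e$ and $A=2000$, the first term in the parentheses exceeds $0.003$, while the two subtracted terms total less than $0.001$. Thus $\mathbb E[\Phi^2;N\le j]\le\gamma_n$.

**Step 4: many extreme indices.** Let $\rho=2A/n\le1/2$. Let $s_1^2$ and $s_0^2$ be the conditional variances of an extreme and a non-extreme observation, and let $\Delta$ be the difference of their conditional means. Then

$$1/n=\rho s_1^2+(1-\rho)s_0^2+\rho(1-\rho)\Delta^2,$$
$$\mathbb E[T^2\mid N]=Ns_1^2+(n-N)s_0^2+(N-2A)^2\Delta^2 .$$

For $N\ge2A$, each coefficient in the second line is at most $nN^2$ times the matching coefficient in the first. Hence $\mathbb E[T^2\mid N]\le N^2$ on that event. Since $\Phi\le|T|$, $\mathbb P(N=i)\le(2A)^i/i!$, and $i^2\le4^i$,

$$\mathbb E[\Phi^2;N>j]\le\sum_{i>j}\frac{(8A)^i}{i!}\le\mathrm e^{8A}\frac{(8A)^j}{j!}.$$

By (3) and $j!\ge(j/\mathrm e)^j$, this is at most $\exp(-k\log k+O(k))$. Adding the contribution of $\{N\le j\}$ completes the proof. ∎

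No estimator improves on this rate, even with access to the helper's entire sample.

**Theorem 3.** *There are absolute constants $k_0$ and $c$ such that, if $k=nC/(n+C)\ge k_0$ and $C\le n^2/100$, then*
$$\beta_n(C)\ge\gamma_n+k^{-k}\mathrm e^{-ck}.$$

*Proof.* Let $\delta$ have a $(C,\beta)$-guarantee. Since $\bar X$ achieves $\beta=1$, we may assume $\beta\le1$. Then $\delta$ is $H$-safe with $H=C+1$.

As $n\ge k\ge k_0$, Lemma 1 provides a maximizer $p\in[1/n,2/n]$ of $h$. Fix $Y\equiv p$. We use a subscript $t$ when $X\sim\operatorname{Bernoulli}(t)$, and write $S=\sum_i x_i$. At $t=p$ we have $e^\star=0$, and by (2) the constant samples contribute $\gamma_ne_0$. Therefore

$$\mathbb E_p[(\delta-p)^2;\,0<S<n]\le(\beta-\gamma_n)\frac{p(1-p)}n\le\frac{2(\beta-\gamma_n)}{n^2}. \tag{5}$$

We now choose an alternative $q$ at which safety forces $\delta$ away from $p$. Let $\xi=k^{-1/4}$ if $C\le n^{3/2}$, and $\xi=1$ otherwise. Set

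$$H'=(1+\xi)^2H,\qquad q=\frac{H'}{n+H'},\qquad \ell=nq .$$

Then $k\le\ell\le(1+\xi)^2(k+1)\le8k$ and $1/\ell\le p/q\le2/k<1$. Safety gives

$$\|\delta-q\|_q\le\sqrt{Hq(1-q)/n}=\frac q{1+\xi}.$$

Let $j=\min\{n-1,(1+\xi)\ell\}$ and $\mathcal E=\{1\le S\le j\}$. Outside $\mathcal E$, either $|S-\ell|\ge\xi\ell$ or $S=n$. Chebyshev's inequality and $q^n=(1+n/H')^{-n}\le H'/n^2$ yield

$$\mathbb P_q(\mathcal E^c)\le\frac1{\xi^2k}+\frac{8C}{n^2}.$$

This is at most $9\xi^2$ when $C\le n^{3/2}$, and at most $1/k+0.08$ otherwise. In both cases $2/k+\mathbb P_q(\mathcal E^c)\le\xi/4$ for large $k_0$. By the triangle inequality,

$$
\begin{aligned}
\|(\delta-p)\mathbf 1_{\mathcal E}\|_q
&\ge(q-p)\sqrt{\mathbb P_q(\mathcal E)}-\frac q{1+\xi}\\
&\ge q\left(\frac\xi{1+\xi}-\frac2k-\mathbb P_q(\mathcal E^c)\right)\ge\frac{q\xi}4\ge\frac2n ,
\end{aligned}
$$

where the last step uses $\ell\xi\ge k^{3/4}\ge8$.

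On $\mathcal E$, the likelihood ratio of $p$ to $q$ is at least $(p/q)^S\ge\ell^{-j}$. The left side of (5) is thus at least $4\ell^{-j}/n^2$, and

$$\beta-\gamma_n\ge(8k)^{-j}.$$

If $C\le n^{3/2}$, then $j\le(1+\xi)^3(k+1)=k+O(k^{3/4})$. Otherwise $j\le n=k(1+n/C)\le k+\sqrt k$. In either case $j\log(8k)\le k\log k+O(k)$. ∎

**Corollary 3.1.** *Uniformly over $C\le n^2/100$ with $k$ sufficiently large,*
$$\log\big(\beta_n(C)-\gamma_n\big)=-k\log k+O(k).$$
*If also $n\ge C\log C$, the right side equals $-C\log C+O(C)$. The threshold in $C$ beyond which $\beta_n(C)=\gamma_n$ is of order $n^2$.*

*Proof.* The first claim combines Theorems 2 and 3. For the second, note that $0\le C-k\le C^2/n\le C/\log C$. For the third, combine Corollary 1.1 with Theorem 3 at $C=n^2/100$, and use that $\beta_n$ is nonincreasing. ∎

## 5 Implications of our Findings

### 5.1 Quality of an Empirically Weighted Average

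According to (1), the oracle's relative error $1-\alpha^\star$ vanishes as the helper improves. For the range-clipped average, Theorem 1 gives

$$\frac{R(\delta)}{e_0}\le\gamma_n+\frac{1-\alpha^\star}{\alpha^\star},$$

and no safe estimator can lower the term $\gamma_n$. This estimator has no tuning parameter. It beats the local model on every pair of distributions with $\alpha^\star>1/(2-\gamma_n)$, a threshold that tends to about $0.613$.

The barrier also covers the natural plug-in version of (1). Let $\hat e_0$ be the unbiased estimate of $e_0$, and let $\hat e_1\ge(\bar Y-\bar X)^2$. The weight $\hat e_0/(\hat e_0+\hat e_1)$ moves $\bar X$ by at most $\sqrt{\hat e_0}/2$, so the resulting estimator is $9/4$-safe.

### 5.2 Numerical Examples

| $n$ | 2 | 3 | 4 | 5 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\gamma_n$ | 1 | 3/4 | 1/2 | 5/12 | 0.387 | 0.370 | 0.368 |
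| Largest reduction that can be guaranteed | 0% | 25% | 50% | 58.3% | 61.3% | 63.0% | 63.2% |

The hard distributions describe rare events. Suppose a hospital has 100 patients and estimates the rate of a complication that occurs with probability 1%. A helper holds a million records from the same population. The oracle removes 99.99% of the local error, whereas by (2) every safe estimator retains more than 36.9% of it. The loss arises when the hospital sees no complication, because it then cannot exclude that its own rate is far below the helper's.

### 5.3 Relation to the James-Stein Estimator

Theorem 1 extends to vectors and to any number of helpers. Let $X\in\mathbb R^d$, let errors be squared Euclidean norms, and let $Z$ be any collaborative estimate, which may also use the local data. Clip each coordinate of $Z$ to its local range. Summing Lemma 2 over the coordinates gives an ESE of at most $\min\{n^2e_0,\ \gamma_ne_0+R(Z)\}$.

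The proof of part (a) applies unchanged to two points in $\mathbb R^d$, so $\gamma_n$ is optimal in every dimension. The gains of James and Stein (1961) rely on noise that is spread over several directions, which finite variance alone does not ensure.

### 5.4 Connection to Recent Related Work

Take $Y$ with the same law as the variable $X$ of Theorem 1(a). Every safe estimator then has

$$R(\delta)/e^\star\ge\gamma_n\,(1+n_Y/n).$$

The cost of adaptation is thus linear in the ratio of the sample sizes, in contrast with the polylogarithmic cost found by Chakraborty and Maity (2026). The next lemma, proved in Appendix B, locates the source of the difference.

**Lemma 5.** *Let $\varepsilon>0$.*

*(a) If $X$ is restricted to be Gaussian with unknown variance, a $(C,\varepsilon)$-guarantee exists for some finite $C$.*

*(b) The same holds for arbitrary $X$ if $\sigma$ is known and $3$ divides $n$.*

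*(c) Suppose that $\delta$ does not know $\sigma$ and satisfies $R(\delta)\le He_0$ for all Gaussian $X$ and all $Y$. Then, for every $Y$, some mixture $X$ of two Gaussians has $R(\delta)\ge(\gamma_n-\varepsilon)e_0$.*

The barrier therefore needs both an unknown scale and an unknown shape, and it persists for smooth densities. Inserting a variance estimate into a Gaussian procedure, as in Armstrong et al. (2023), is compatible with our results for each fixed distribution as $n$ grows. The hard distribution changes with $n$, so a Gaussian guarantee below $e_0/\mathrm e$ cannot transfer uniformly.

## 6 Conclusion

Under finite variance alone, the oracle error of weighted model averaging cannot be matched within any constant factor. The part of the local error that must be conceded is exactly $\gamma_n$, which tends to $1/\mathrm e$. Clipping to the local range attains this constant, and clipping to a Student-type interval approaches it at the optimal rate.

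**Outlook.** Theorem 1 is exact for every sample size. Theorems 2 and 3 concern large $C$, and we have not optimized their constants, which are large. The value of $\beta_n(C)$ for small $C$, especially $C=1$, remains open. So does the trade-off when the variance is known up to a given factor.

## References

Armstrong, T. B., Kline, P., and Sun, L. Adapting to misspecification. arXiv:2305.14265, 2023.

Bickel, P. J. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 1983.

Brown, L. D. and Low, M. G. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24, 1996.

Chakraborty, A. and Maity, S. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

Chen, S., Zhang, B., and Ye, T. Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522, 2021.

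Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. Sub-Gaussian mean estimators. *Ann. Statist.*, 44, 2016.

Donahue, K. and Kleinberg, J. Model-sharing games: Analyzing federated learning under voluntary participation. In *AAAI*, 2021.

Efron, B. and Morris, C. Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.*, 66, 1971.

Grimberg, F., Hartley, M.-A., Karimireddy, S. P., and Jaggi, M. Optimal model averaging: Towards personalized collaborative learning. arXiv:2110.12946, 2021.

Hodges, J. L. and Lehmann, E. L. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, 23, 1952.

James, W. and Stein, C. Estimation with quadratic loss. In *Proc. Fourth Berkeley Symposium*, 1961.

Johnstone, I. M. and MacGibbon, K. B. Minimax estimation of a constrained Poisson vector. *Ann. Statist.*, 20, 1992.

Kuchibhotla, A. K., Balakrishnan, S., and Wasserman, L. The HulC: Confidence regions from convex hulls. arXiv:2105.14577, 2021.

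Oberst, M., D'Amour, A., Chen, M., Wang, Y., Sontag, D., and Yadlowsky, S. Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference. arXiv:2205.10467, 2022.

Papadatos, N. Maximum variance of order statistics. *Ann. Inst. Statist. Math.*, 47, 1995.

# Appendix: Lemma Proofs

## A Lemmas in Section 4

*Proof of Lemma 1.* The function $\varphi$ increases on $[0,1/n]$ and decreases on $[1/n,1]$. Its maximum is $(1-1/n)^{n-1}>1/\mathrm e$. By symmetry of $h$, it suffices to consider $p\le1/2$, where $0\le\varphi(1-p)\le\varphi(1/2)=n2^{-n}$. This proves the bounds.

Both terms of $h$ increase on $[0,1/n]$. On $[2/n,1/2]$ we have $h\le\varphi(2/n)+n2^{-n}$, which tends to $2\mathrm e^{-2}<1/\mathrm e$. For large $n$, a maximizer therefore lies in $[1/n,2/n]$. ∎

*Proof of Lemma 2.* The bound $He_0$ holds because $\operatorname{clip}_IZ\in I$. The point $\operatorname{clip}_IZ$ either equals $\operatorname{clip}_I\mu$ or lies between $\mu$ and $Z$. Hence

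$$(\operatorname{clip}_IZ-\mu)^2\le\operatorname{dist}(\mu,I)^2+(Z-\mu)^2,$$

which gives the second bound. For $Z=\bar Y$, the ESE is then at most $\beta e_0+\min\{He_0,e_1\}$. Finally, $(e_0+e_1)\min\{He_0,e_1\}\le(1+H)e_0e_1$. ∎

*Proof of Lemma 3.* Let $\delta$ be $H$-safe, and let $\delta_u$ be its output on $(u,\dots,u)$. This output depends only on the helper's sample and any randomization, so its law does not depend on $X$. Take $X=u+\operatorname{Bernoulli}(q)$ with $0<q<1$. Safety gives

$$(1-q)^n\,\|\delta_u-u-q\|^2\le Hq(1-q)/n .$$

Letting $q\downarrow0$ shows that $\|\delta_u-u\|=0$. ∎

*Proof of Lemma 4.* Let $F$ be the distribution function. Then

$$D_+=n\int(1-F(t))\,\mathbf 1\{\max_i x_i\le t\}\,dt,\qquad D_-=n\int F(t)\,\mathbf 1\{\min_i x_i>t\}\,dt .$$

For $s<t$, write $u=F(s)$ and $v=F(t)$, so that $u\le v$. By Tonelli's theorem,

$$
\begin{aligned}
\mathbb E[D_+^2+D_-^2]
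&=2n^2\iint_{s<t}\left[(1-u)(1-v)u^n+uv(1-v)^n\right]ds\,dt\\
&=2n\iint_{s<t}u(1-v)\left[\varphi(1-u)+\varphi(v)\right]ds\,dt .
\end{aligned}
$$

Let $r$ be the point of $[u,v]$ nearest to $1/2$, and recall that $\varphi$ decreases on $[1/2,1]$. If $r<v$, then $r\ge1/2$, so $\varphi(v)\le\varphi(r)$. If $r>u$, then $r\le1/2$, so $\varphi(1-u)\le\varphi(1-r)$. Both inequalities are trivial in the remaining cases. The last bracket is thus at most $h(r)\le\gamma_n$. Hoeffding's identity $\sigma^2=2\iint_{s<t}u(1-v)\,ds\,dt$ finishes the proof. ∎

## B Lemmas in Section 5

*Proof of Lemma 5.* (a) For Gaussian $X$, the ratio $\mathbb E\operatorname{dist}(\mu,I_K)^2/e_0$ depends only on $n$ and $K$. Since $V>0$ almost surely, dominated convergence shows that it tends to $0$ as $K\to\infty$. Apply Lemma 2 with $H=(1+K)^2$.

(b) Let $M$ be the median of three block means, each of variance $3e_0$. Then $\mathbb E(M-\mu)^2\le9e_0$. A deviation of $M$ requires at least two blocks to deviate, so Chebyshev's inequality gives $\mathbb P(|M-\mu|>t\sqrt{e_0})\le27/t^4$. For $I=[M-K\sqrt{e_0},\,M+K\sqrt{e_0}]$, it follows that

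$$\mathbb E\operatorname{dist}(\mu,I)^2\le e_0\int_K^\infty2(t-K)\frac{27}{t^4}\,dt=\frac{9e_0}{K^2}.$$

Apply Lemma 2 with $K=3/\sqrt\varepsilon$ and $H=(K+3)^2$.

(c) Add independent $\mathcal N(0,\tau^2)$ noise to the two-point variable of Theorem 1(a). Given that all $n$ observations come from the component centered at $u$, the sample is i.i.d. $\mathcal N(u,\tau^2)$. The conditional $L^2$ distance of $\delta$ from $u$ is then at most $\tau\sqrt{H/n}$, and the same holds for $v$. As $\tau\to0$, the contribution of these two events to $R(\delta)/e_0$ tends to $\gamma_n$ by (2). ∎
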